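# Simultaneous Search with Imperfect Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student applies simultaneously to several colleges and attends the best one that admits her. Efficient exact solutions are known when admissions are independent and when they are perfectly correlated. We solve the problem in between. The student is unsure of her type, which takes finitely many values. Each college compares its own standard with a conditionally i.i.d. signal of that type, and signals have monotone likelihood ratios. Her belief and her ranking of the colleges are arbitrary.

For rational data, we compute an optimal portfolio exactly, in time polynomial in the input size. We allow fees that weakly rise with selectivity, and caps on applications to the $j$ most selective colleges for every $j$. The key is that a simple *rotation lottery* over portfolios achieves any attainable admission prospects at least cost, which makes the problem convex. We use two ratio properties of the signals, and show that dropping either makes the problem NP-hard, even with two types. We also prove that the best attainable gross payoff is concave in the number of applications, and that optimal portfolios of successive sizes can be chosen to interlace. Finally, with interior admission chances and distinct positive payoffs, the riskiest optimal portfolio of a given size grows riskier with optimism and with risk tolerance.

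## 1 Introduction

We solve the simultaneous search problem for a decision maker whose chances depend on a common unknown. She chooses a set of costly options at once, each succeeds or fails, and she exercises the best success. Her chances are linked by a one-dimensional type that every option tests with noise.

Chade and Smith (2004, 2006) solved this problem for independent successes, with a greedy *marginal improvement algorithm*. Independence describes a student who knows her own caliber. They showed by example that the algorithm can fail when she does not, and left correlation as an open problem. Ali and Shorrer (2025), building on Shorrer (2019), solved the opposite extreme, where all colleges see the same score. There the lowest rejection summarizes all the others, and this permits a polynomial-time algorithm.

Neither argument reaches the case in between. When colleges see different noisy signals, every rejection moves the student's belief. A dynamic program must then track exponentially many beliefs, and a greedy rule fails because optimal portfolios are not nested. Submodularity still guarantees a fraction $1-1/e$ of the best gross payoff of a given size (Nemhauser, Wolsey, and Fisher 1978). But we know of no earlier exact polynomial-time algorithm for this model, even with two types.

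We give one for any number of types, any belief, and any ranking of the colleges. Our model contains both polar cases. It also allows more selective colleges to charge higher fees, and allows nested caps on applications to the most selective ones.

Our approach is to let the student randomize, and to reverse the question. Fix a target chance of entering her best college, one of her best two, and so on. What is the cheapest lottery over portfolios that meets the target? The answer is simple. Proceed from the most selective college to the least, and apply to each with the smallest probability that keeps the target attainable. Then lay these probabilities end to end around a circle, and let a single spin choose the portfolio. This *rotation lottery* minimizes expected applications to the $j$ most selective colleges, for all $j$ at once (Theorem 1). It lets us evaluate the convex hull of the problem, and so solve the problem exactly (Theorem 2). The student need not randomize in the end.

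The same result yields the economics. Applications have diminishing returns, although optimal portfolios are not nested. Nesting is replaced by *interlacing*: with one more application, the top choice weakly rises and the bottom choice weakly falls (Theorem 4). At a fixed size, and barring tied payoffs and sure outcomes, more optimistic or more risk-tolerant students aim higher (Theorem 5). Ali and Shorrer discovered this widening and these comparative statics in the common-score model, and Chade and Smith have a comparative static for independent admissions. We establish them at every level of noise.

Two settings illustrate the scope of the model.

**Example 1.** A British student may list five university courses, and may not apply to both Oxford and Cambridge. If these are her two most selective options, the rules are nested caps.

**Example 2.** An econometrician must solve each applicant's portfolio problem in order to estimate preferences. An influential approach assumes independent admissions so as to use the marginal improvement algorithm (Che, Grenet, and He 2025, §2.2.2). Our result permits a common unobserved factor.

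Other extensions of Chade and Smith go in different directions. Olszewski and Vohra (2016) justify a greedy rule when the chance of some success depends only on the number of options tried. Kapur and Hong (2022) show that arbitrary fees under a budget make even the independent problem NP-hard. Mehta, Nadav, Psomas, and Rubinstein (2020) give hardness and approximation results for general independent prizes. Our signal structure follows Chade, Lewis, and Smith (2014).

Our tools also have precedents. The circle is the systematic sampling scheme of Madow (1949). Its cells form the alcove triangulation (Lam and Postnikov 2007), which underlies the extension of Lovász (1983) and discrete convex analysis (Murota 2003). That theory seeks convexity in the sampling probabilities. We find it after changing coordinates to rejection chances.

We first give the model and the convexity result. We then solve the problem, mark the limits of the solution, and describe the optimal set. Longer proofs are in the appendix.

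## 2 The Model and Two Polar Cases

**A. The Correlated College Problem.** Colleges $1,\dots,N$ are indexed from most to least selective. College $i$ pays $u_i\ge0$, and attending none pays $0$. *Payoffs need not be ordered by selectivity.*

The student has type $\theta\in\{1,\dots,M\}$ and belief $\mu$ about it. Given $\theta$, colleges decide independently. College $i$ admits her with chance $\alpha_i(\theta)$ and rejects her with chance $r_i(\theta)=1-\alpha_i(\theta)$. Except in §4.2, we assume:

- **(A0)** $\alpha_i(\theta)$ is nondecreasing in $i$ and in $\theta$.
- **(A1)** $\alpha_i(\theta')\alpha_j(\theta)\ge\alpha_i(\theta)\alpha_j(\theta')$ for all $i<j$ and $\theta<\theta'$.
- **(A2)** $r_i(\theta')r_j(\theta)\ge r_i(\theta)r_j(\theta')$ for all $i<j$ and $\theta<\theta'$.

By (A1), admission is better news when it comes from a more selective college. By (A2), so is rejection.

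These conditions hold in the standard signal model. Let colleges observe conditionally i.i.d. signals with monotone likelihood ratios, and let college $i$ admit above a standard $\tau_i$, where $\tau_1\ge\dots\ge\tau_N$. The signal distribution and its survivor function are then log-supermodular in the standard and the type (Karlin 1968), which gives (A1) and (A2). Signals rise stochastically with the type, which gives (A0). A leading case is the type plus normal or logistic noise.

**B. The Polar Cases.** With $M=1$, we have the independent model of Chade and Smith, with arbitrary payoffs and chances. With $\alpha_i(\theta)=\mathbf 1\{\theta\ge\tau_i\}$, we have the common-score model of Ali and Shorrer. Both obey (A0)–(A2).

**C. The Objective Function.** Let $\rho(S)=E\prod_{i\in S}r_i(\theta)$ be the chance that all of $S$ reject her. Rank colleges by payoff, breaking ties once and for all, and let $A_t$ be the $t$ best. Let $\Delta_t\geq 0$ be the gap between the $t$-th best payoff and the next, with $\Delta_N$ the lowest payoff. Put

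$$q_t(S)=\rho(S\cap A_t),\qquad m_j(S)=|S\cap\{1,\dots,j\}|.$$

So $q_t(S)$ is the chance of missing her $t$ best colleges. The *gross payoff* is

$$f(S)=\max_i u_i-\sum_{t=1}^N\Delta_t\,q_t(S).\tag{1}$$

Given fees $c_1\ge\dots\ge c_N\ge0$ and integer caps $\bar m_j\ge0$, she solves

$$\max_S\ f(S)-\sum_{i\in S}c_i\quad\text{subject to}\quad m_j(S)\le\bar m_j\ \text{ for all }j.\tag{2}$$

Let $F(n)=\max_{|S|\le n}f(S)$. An *optimal $n$-portfolio* is a set of size $n$ with gross payoff $F(n)$. Finding one for each $n$ also solves the problem for any cost that depends only on $|S|$.

Call the problem *regular* if $0<\alpha_i(\theta)<1$ for all $i,\theta$, and payoffs are positive and distinct.

**Lemma 1** *Every problem is a limit of regular problems that obey (A0)–(A2) and have the same ranking. For rational data, one can construct in polynomial time such a regular problem whose solutions to (2) all solve the original one.*

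## 3 Rotation Lotteries Convexify the Problem

Take *intensities* $y\in\mathbb R_+^k$, with partial sums $Y_l=y_1+\dots+y_l$ and $Y_0=0$. Draw $\omega$ uniformly from $[0,1)$. The *rotation lottery* sends

$$n_l(\omega)=\lfloor Y_l+\omega\rfloor-\lfloor Y_{l-1}+\omega\rfloor\tag{3}$$

applications to option $l$. The first $l$ options receive $\lfloor Y_l\rfloor$ or $\lceil Y_l\rceil$ applications in all, with mean $Y_l$.

We first study an auxiliary problem in which colleges can be tried repeatedly. Let $s_1,\dots,s_k$ be the rejection functions of $k$ colleges of a regular problem, from most to least selective, and put $a_l=1-s_l$. Let $w_1,\dots,w_k$ be positive functions of $\theta$, with each $w_{l+1}/w_l$ nonincreasing. For $n\in\mathbb Z_+^k$, write $|n|=\sum_l n_l$ and

$$G_l(n)=E\big[w_l\,s_1^{n_1}\cdots s_l^{n_l}\big].$$

**Proposition (Supporting Prices)** *For every $y\in\mathbb R_+^k$ there is $\lambda\in\mathbb R_+^k$ such that every vector drawn by the rotation lottery minimizes $|n|+\lambda\cdot G(n)$ over $\mathbb Z_+^k$.*

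*Proof.* **Step 1: Prices that make the draws tie.** An *alcove* is a connected component of the set of strictly positive $y$ at which no difference $Y_l-Y_h$, $0\le h<l\le k$, is an integer. Fix one. As $\omega$ rises, each $\lfloor Y_l+\omega\rfloor$ jumps once, at distinct times whose order is constant on the alcove. So the lottery draws the same $k+1$ vectors throughout the alcove, with probabilities affine in $y$.

Jump $l<k$ changes the draw from $z+e_{l+1}$ to $z+e_l$, and jump $k$ changes it from $z$ to $z+e_k$. Here $e_l$ is a unit vector. By (3), the vector $z\in\mathbb Z_+^k$ for jump $l$ is determined by

$$z_{h+1}+\dots+z_l=\lfloor Y_l-Y_h\rfloor\quad(h<l),\qquad z_{l+1}+\dots+z_h=\lfloor Y_h-Y_l\rfloor\quad(h>l).\tag{4}$$

Using this $z$, put

$$\pi_l=s_1^{z_1}\cdots s_l^{z_l},\qquad \Lambda_l=\sum_{m>l}\lambda_m\,w_m\,s_{l+1}^{z_{l+1}}\cdots s_m^{z_m}.$$

The jumps leave $|n|+\lambda\cdot G(n)$ unchanged exactly when

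$$\lambda_k=\frac1{E[\pi_kw_ka_k]},\qquad \lambda_l=\frac{E[\pi_l(a_{l+1}-a_l)\Lambda_l]}{E[\pi_lw_la_l]}\quad(l<k).\tag{5}$$

These equations define $\lambda_k,\dots,\lambda_1\ge0$ in turn. At these prices, all $k+1$ draws tie.

**Step 2: Prices rise across walls.** Compare two alcoves with the same floors, except that $\lfloor Y_l-Y_h\rfloor$ is larger by one in the second, for a single pair $h<l$. We claim that $\lambda_l$ is weakly larger in the second.

By (4), the prices $\lambda_m$ for $m>l$ are unchanged, and so is $\Lambda_l$. The function $\pi_l$ is multiplied by $\chi=s_{h+1}/s_h$, where $s_0=1$. By (A0) and (A2), $\chi\le1$ and $\chi$ is nonincreasing in $\theta$. If $l=k$, the claim follows from $\chi\le1$.

If $l<k$, then $\lambda_l=\tilde E\varphi$, where $\tilde E$ weights types in proportion to $\mu\pi_lw_la_l$, and

$$\varphi=\Big(\frac{a_{l+1}}{a_l}-1\Big)\frac{\Lambda_l}{w_l}.$$

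Both factors are nonnegative and nonincreasing, by (A0), (A1), and the assumption on $w$. The new price is $\tilde E[\chi\varphi]/\tilde E\chi$. This is at least $\tilde E\varphi$, since two nonincreasing functions have nonnegative covariance.

**Step 3: Convexity.** Let $\bar G(y)$ be the mean of $G$ under the rotation lottery. For any $y\in\mathbb R^k$, with positive and negative parts $y^+,y^-\ge0$, define

$$\Psi(y)=\bar G(y^+)+y^-.$$

The coordinate $\Psi_l$ is continuous and depends only on $y_1,\dots,y_l$. It falls strictly from $\infty$ to $0$ as $y_l$ rises. So $\Psi$ is a continuous bijection onto $(0,\infty)^k$, and hence a homeomorphism. Define

$$K(g)=\sum_l y_l^+,\qquad\text{where } y=\Psi^{-1}(g).$$

We show that $K$ is convex.

Divide $\mathbb R^k$ into cells. A cell specifies a set $J$ of positive coordinates, requires the others to be negative, and places $y_J$ in an alcove of the problem restricted to $J$. That restricted problem obeys the same assumptions, so Step 1 gives it prices. Put $\lambda_l=0$ for $l\notin J$. The map $\Psi$ is affine on each closed cell, so the images of these cells form a locally finite polyhedral cover of $(0,\infty)^k$. On each image, $K(g)+\lambda\cdot g$ is constant by Step 1.

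All cell boundaries lie in hyperplanes on which some sum of coordinates is an integer. Take a boundary point lying on only one such hyperplane. Exactly two cells meet there, and their wall has one of two forms:

(i) $y_l=0$ for some $l$;

(ii) $Y_l-Y_h$ is an integer, for some $h<l$ in the problem restricted to $J$.

In both cases $\lambda_l$ is weakly larger on the side with larger $y_l$. In case (i), it is nonnegative there and zero on the other side. In case (ii), this is Step 2.

Now raise $g_l$ alone through the image of this point. Then $y_1,\dots,y_{l-1}$ stay fixed and $y_l$ strictly falls, so we cross the wall. The slope $-\lambda_l$ of $K$ weakly rises. The two affine pieces of $K$ agree on the wall, so near this point $K$ is their maximum.

The remaining boundary points map into a locally finite union of polyhedra of codimension at least two. A generic segment avoids these and crosses finitely many walls, so $K$ is convex along it. By continuity, $K$ is convex along every segment.

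**Step 4: The draws are global minimizers.** Fix an alcove and its prices. The convex function $K(g)+\lambda\cdot g$ is constant on an open set, and is therefore minimized there. At $g=G(n)=\Psi(n)$, it equals $|n|+\lambda\cdot G(n)$. So the draws of the alcove minimize this expression over $\mathbb Z_+^k$.

Finally, take any $y\ge0$. For small $\eta>0$, the points $y+\eta(1,\dots,1)$ lie in one alcove and have the same floors (4) as $y$. Lottery probabilities are continuous in $y$, so every draw at $y$ is a draw of that alcove. Thus (4) and (5), evaluated at $y$, give the required prices. $\square$

## 4 An Optimal Rotation Algorithm

### 4.1 The Correlated College Problem Solved

Return to a regular problem, with at most one application per college. For intensities $x\in[0,1]^N$, with partial sums $X_j$, rule (3) draws a set $S(\omega)$. Let $Q(x)$ be the mean of $q(S(\omega))$.

A random portfolio $R$ *meets the target* $\bar q\in\mathbb R^N$ if $Eq(R)\le\bar q$. The target is *attainable* if applying everywhere meets it. Given an attainable target, the *Rotation Algorithm* proceeds as follows.

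**Step $j$** ($j=1,\dots,N$). *Let $x_j$ be the least $\xi\in[0,1]$ with $Q(x_1,\dots,x_{j-1},\xi,1,\dots,1)\le\bar q$.*

The choice $\xi=1$ always qualifies, so the final lottery meets the target.

Say that two portfolios *interlace* if the colleges in exactly one of them, listed from most to least selective, alternate between the two portfolios and also run from best to worst.

**Theorem 1 (Rotation is Cheapest)** *In a regular problem, let the Rotation Algorithm produce $x$ from an attainable target $\bar q$.*

*(a) For each $j$, there is $\lambda\in\mathbb R_+^N$ such that*

$$m_j(S)+\lambda\cdot q(S)\ \ge\ X_j+\lambda\cdot\bar q\qquad\text{for every portfolio }S.\tag{6}$$

*Hence every random portfolio $R$ that meets the target has $Em_j(R)\ge X_j$ for all $j$.*

*(b) Any two portfolios drawn by the rotation lottery for $x$ interlace.*

*(c) For rational data and target, $x$ and the prices in (6) can be computed in polynomial time.*

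The proof is in the appendix, and its idea is as follows. A college is used only when some target binds. Every less selective college that helps with that target must then be used for sure. So the binding targets cut the ranking into tiers, each with a single marginal college. Replacing the other colleges of a tier by copies of the marginal one can only favor a deviation. This turns the problem into that of §3.

To illustrate, take the example in §4.2-C of Chade and Smith (2004), where the greedy rule fails. Three colleges see a common score and admit with chances $0.1$, $0.3$, and $1$, and more selective ones pay more. (The algorithm also runs on this limiting case.) Suppose a fair coin decides between applying everywhere and nowhere. This uses $1.5$ applications on average, and gives $\bar q=(0.95,0.85,0.5)$. The algorithm returns $x=(1/2,\,1/3,\,10/27)$. It draws $\{3\}$, $\{2\}$, $\{1\}$, and $\{1,3\}$ with chances $9/54$, $18/54$, $16/54$, and $11/54$. The student has the same prospects, using about $1.2$ applications.

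**Theorem 2 (Exact Solution)** *Assume (A0)–(A2). For rational data, problem (2) can be solved exactly in time polynomial in $N$, $M$, and the bit length of the data.*

*Proof.* By Lemma 1, we may assume regularity. Consider the polyhedron

$$P=\operatorname{conv}\{(q(S),m(S)):S\subseteq\{1,\dots,N\}\}+\mathbb R_+^{2N}.$$

Given a rational point $(\bar q,\kappa)$, we can test membership in $P$ in polynomial time, and find a violated inequality if the test fails. If $\bar q$ is unattainable, some valid inequality $q_t\ge\rho(A_t)$ is violated. Otherwise, run the Rotation Algorithm. If $X_j\le\kappa_j$ for all $j$, its lottery shows that the point lies in $P$. If $X_j>\kappa_j$ for some $j$, then (6) is valid on $P$ and is violated by the point.

We now use the equivalence of separation and optimization (Grötschel, Lovász, and Schrijver 1988, Theorem 6.4.9). It states that a linear function can be optimized exactly in polynomial time over a rational polyhedron, given such a separation routine and a polynomial bound on the bit length of each defining inequality. The generators of $P$ have polynomial bit length, so such a bound holds (their Lemma 6.2.4). Putting $c_{N+1}=0$, we can therefore minimize

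$$\sum_t\Delta_t\bar q_t+\sum_j(c_j-c_{j+1})\kappa_j\quad\text{over }(\bar q,\kappa)\in P\text{ with }\kappa\le\bar m.\tag{7}$$

At $(q(S),m(S))$, this objective equals $\max_iu_i$ minus the net payoff of $S$.

Run the Rotation Algorithm on an optimal $(\bar q,\kappa)$. Theorem 1 gives $X_j\le\kappa_j\le\bar m_j$. Every draw has $m_j\le\lceil X_j\rceil\le\bar m_j$, and so is feasible in (2). The coefficients in (7) are nonnegative, so the mean objective of the draws is at most the minimum. No feasible portfolio falls below that minimum. Hence every draw solves (2). $\square$

### 4.2 Boundaries of the Rotation Algorithm

One might hope that (A0) suffices, since it already says that all types rank selectivity alike and all colleges favor higher types. It does not, even when one of the ratio conditions is added.

**Theorem 3** *Finding an optimal $n$-portfolio is NP-hard for regular problems with two equally likely types that obey (A0) and (A1). The same holds for those that obey (A0) and (A2).*

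Thus a small type space does not by itself make the exact problem tractable. What matters is that the two ratios move together, so that the covariance in Step 2 of §3 has the right sign.

## 5 Properties of the Optimal Set

With independence, optimal portfolios are nested, and diminishing returns follow from submodularity. Correlation destroys the nesting. We now show what survives.

**Theorem 4 (Diminishing Returns and Interlacing)** *Assume (A0)–(A2).*

*(a) $F(n+1)-F(n)\le F(n)-F(n-1)$ for $0<n<N$.*

*(b) There are optimal $n$-portfolios $S_n$, $n=0,\dots,N$, such that each $S_n$ interlaces with $S_{n+1}$. In a regular problem, every optimal $n$-portfolio with $n<N$ interlaces with some optimal $(n+1)$-portfolio.*

By (b), the $k$-th college of $S_n$ lies weakly between the $k$-th and $(k+1)$-th colleges of $S_{n+1}$. This holds whether colleges are ordered by payoff or by selectivity. So an extra application never makes the student's top choice more timid, nor her bottom choice less safe. In the example above, with payoffs $11$, $4$, and $1$, the optimum moves from $\{2\}$ to $\{1,3\}$.

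We use the following consequence of Theorem 1.

**Lemma 2** *In a regular problem, let $R$ be a lottery over optimal portfolios of sizes $n$ and $n+1$, or of size $n$ alone. Run the Rotation Algorithm on $\bar q=Eq(R)$. Then $X_N=E|R|$, $Q(x)=\bar q$, and every draw is optimal for its size.*

*Proof.* Extend $F$ linearly between integers. By regularity, it is strictly increasing. Using (1), then (3), and then Theorem 1(a),

$$F(E|R|)=Ef(R)\le Ef(S(\omega))\le F(X_N)\le F(E|R|).$$

So equality holds throughout. The first inequality is tight only if $Q(x)=\bar q$, because every $\Delta_t>0$. $\square$

Note also that $q$ determines where the student enrolls: she attends her $t$-th best college with chance $q_{t-1}-q_t$, where $q_0=1$. In a regular problem, there is $\gamma>0$ such that every college in every portfolio is attended with chance at least $\gamma$.

*Proof of Theorem 4.* First assume regularity. For (a), mix optimal portfolios of sizes $n-1$ and $n+1$ equally, and use the mean of $q$ as the target. The resulting rotation lottery has $X_N\le n$, so all its draws have size at most $n$. Its mean gross payoff is at least $[F(n-1)+F(n+1)]/2$.

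For (b), let $S$ and $T$ be optimal of sizes $n$ and $n+1$. Apply Lemma 2 to the lottery that puts weight $\eta\in(0,\gamma)$ on $T$ and the rest on $S$. The rotation lottery draws optimal portfolios of both sizes, and enrolls the student outside $S$ with chance at most $\eta$. Any draw other than $S$ contains a college outside $S$, and so does this with chance at least $\gamma$. Hence $S$ is drawn. By Theorem 1(b), it interlaces with a draw of size $n+1$.

Without regularity, take limits in Lemma 1, along a subsequence on which $S_0,\dots,S_N$ are constant. $\square$

## 6 Comparative Statics

Adapting the order of Chade and Smith, call $T$ *riskier* than a set $S$ of the same size, written $T\succeq S$, if $|T\cap A_t|\ge|S\cap A_t|$ and $m_j(T)\ge m_j(S)$ for all $t$ and $j$. So $T$ is weakly higher, position by position, in both payoff and selectivity. Interlacing sets of equal size are always comparable.

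Consider two changes in the student:

- She grows *more optimistic* if $\mu$ is replaced by the belief $\ell\mu$, where $\ell\ge0$ is nondecreasing in $\theta$.
- She grows *more risk tolerant* if each $u_i$ is replaced by $\psi(u_i)$, where $\psi$ is convex and strictly increasing, and $\psi(0)=0$.

**Theorem 5 (Increasing Riskiness)** *Assume (A0)–(A2) and regularity, and fix $n$. There is a riskiest optimal $n$-portfolio. It becomes weakly riskier when the student grows more optimistic or more risk tolerant.*

Let $f'$ be the gross payoff after either change. The appendix proves the following comparison.

**Lemma 3** *In a regular problem, if $S$ and $T$ are interlacing optimal $n$-portfolios and $T\succeq S$, then $f'(T)\ge f'(S)$.*

*Proof of Theorem 5.* Take the convex hull of the points $q(S)$ over optimal $n$-portfolios $S$. These points are distinct vertices, because any mixture of other $n$-portfolios sometimes enrolls the student outside $S$.

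Suppose $q(S)$ and $q(T)$ span an edge, and apply Lemma 2 to its midpoint. The rotation lottery draws only optimal $n$-portfolios and has that midpoint as its mean. So it draws exactly $S$ and $T$, which therefore interlace. The riskier of the two contains the best college on which they differ, and thus has the lexicographically smaller $q$.

Let $S^+$ be the optimal portfolio with the lexicographically least $q$. On a finite set, the lexicographic order is induced by a linear function. So, as in the simplex method, every vertex is joined to $q(S^+)$ by an edge path along which $q$ falls lexicographically. Following this path and using Lemma 3,

$$S^+\succeq S\quad\text{and}\quad f'(S^+)\ge f'(S)\qquad\text{for every optimal }S.\tag{8}$$

Now move the belief, or the payoffs, linearly from old to new. The gross payoff is $f_\tau=(1-\tau)f+\tau f'$, for $\tau\in[0,1]$. At each $\tau<1$, the final student is still more optimistic, or more risk tolerant, than the current one. Indeed, the map $z\mapsto z/(1-\tau+\tau z)$ is increasing, and we apply it to $\ell$ or to the slope of $\psi$. So (8) holds at each such $\tau$.

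The optimal value is piecewise linear in $\tau$, with breakpoints $0=\tau_0<\dots<\tau_L=1$. By (8), $S^+(\tau_i)$ has the greatest slope among portfolios optimal at $\tau_i$. It therefore remains optimal at $\tau_{i+1}$, whence $S^+(\tau_{i+1})\succeq S^+(\tau_i)$. $\square$

## 7 Conclusion

Independent admissions and a common score have been solved by different methods. We have shown that they are the ends of one tractable family. With monotone likelihood ratios, the cheapest way to achieve given prospects is to spread applications by rotation. This one fact yields an exact algorithm, diminishing returns, and interlacing, and it drives the comparative statics.

Our optimization step uses the ellipsoid method, and we do not know a strongly polynomial or purely combinatorial replacement. We have also kept to a single position and a one-dimensional type. Finally, an exact best response is now available for equilibrium models of admissions and directed search in which applicants are unsure of their own quality.

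## A Appendix: Omitted Proofs

### A.1 Regular Approximations: Proof of Lemma 1

Add a type $0$ that is rejected everywhere and a type $M+1$ that is admitted everywhere. Conditions (A0)–(A2) still hold. For $0<\eta\le1/2$ and $\theta\in\{1,\dots,M\}$, let $p(\theta,\cdot)$ be the distribution on $\{0,\dots,M+1\}$ proportional to $\eta^{|\theta-\vartheta|}$. Define

$$\alpha_i^\eta(\theta)=\sum_\vartheta p(\theta,\vartheta)\,\alpha_i(\vartheta)\in(0,1).$$

Rejection chances are averaged in the same way. The $2\times2$ minors of $p$ are nonnegative, so the Cauchy–Binet formula preserves (A1) and (A2). The rows of $p$ rise stochastically, which preserves (A0). Also $|\alpha_i^\eta-\alpha_i|\le4\eta$.

Next add $(N+1-t)\eta$ to the $t$-th best payoff. The problem is now regular, and each $f(S)$ has moved by at most $N\eta(4\max_iu_i+1)$. For rational data, distinct net payoffs differ by at least $2^{-b}$, where $b$ is polynomial in the input length. So an $\eta$ of polynomial bit length preserves every strict comparison. $\square$

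### A.2 Rotation is Cheapest: Proof of Theorem 1

**Binding targets.** At step $i$, the choice of $\xi$ affects only the event $i\in S(\omega)$. Earlier colleges do not depend on $\xi$, and later ones are included for sure. This event grows with $\xi$ and has probability $\xi$. So $Q_t$ is continuous and strictly decreasing in $\xi$ if $i\in A_t$, and is constant otherwise. Two facts follow.

1. If $x_i>0$, then some target $t$ with $i\in A_t$ binds just after step $i$.
2. If target $t$ binds just after step $i$, then every later college in $A_t$ receives intensity $1$, and the target still binds at the end.

**Tiers.** Fix $j$, and put $t_0=0$ and $A_0=\varnothing$. Given $t_{l-1}$, let the *pivot* $p_l$ be the most selective college in $\{1,\dots,j\}\setminus A_{t_{l-1}}$ with positive intensity. Let $t_l$ be a target given by Fact 1 for $p_l$. Stop when there is no such college, say after $k$ pivots. By construction,

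$$p_1<\dots<p_k,\qquad t_1<\dots<t_k.$$

If $k=0$, then $X_j=0$ and $\lambda=0$ satisfies (6). Assume $k\geq1$.

Let tier $l$ be $T_l=A_{t_l}\setminus A_{t_{l-1}}$. Its colleges before $p_l$ have intensity $0$, by the choice of $p_l$. Those after $p_l$ have intensity $1$, by Fact 2. Split the latter into

$$B_l=\{i\in T_l:p_l<i\le j\},\qquad C_l=\{i\in T_l:i>j\}.$$

Colleges in $\{1,\dots,j\}$ outside all tiers have intensity $0$. So among the first $j$ colleges, only pivots can have fractional intensity.

Put $n_l(S)=|S\cap T_l\cap\{1,\dots,j\}|$ and $y_l=|B_l|+x_{p_l}$. Then $X_{p_l-1}\equiv Y_{l-1}$ modulo $1$. By (3), $n(S(\omega))$ is exactly the rotation lottery with intensities $y$.

**Part (a).** Define

$$s_l=r_{p_l},\qquad b_l=\prod_{i\in B_l}\frac{r_i}{s_l}\ \prod_{i\in C_l}r_i,\qquad w_l=b_1\cdots b_l.$$

By (A0) and (A2), each $b_l$ is positive and nonincreasing in $\theta$. So the Proposition applies. For every portfolio $S$ and every type,

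$$\prod_{i\in S\cap T_l}r_i\ \ge\ b_l\,s_l^{\,n_l(S)}.\tag{9}$$

To see this, divide by $s_l^{n_l(S)}$. Each chosen $i\le j$ in the tier then contributes $r_i/s_l$, which is at most $1$ on $B_l$ and at least $1$ elsewhere. Each chosen $i\in C_l$ contributes $r_i\le1$. So the product is at least $b_l$. Equality holds for every draw $S(\omega)$.

Multiplying (9) over the first $l$ tiers gives $q_{t_l}(S)\ge G_l(n(S))$. Also $m_j(S)\ge|n(S)|$. Both are equalities for every draw. With the prices of the Proposition, for every $S$ and $\omega$,

$$\begin{aligned}m_j(S)+\sum_l\lambda_lq_{t_l}(S)&\ \ge\ |n(S)|+\lambda\cdot G(n(S))\\ &\ \ge\ m_j(S(\omega))+\sum_l\lambda_lq_{t_l}(S(\omega)).\end{aligned}$$

Average over $\omega$. The targets $t_l$ bind, so the right side becomes $X_j+\sum_l\lambda_l\bar q_{t_l}$. This is (6), with zero prices on the other targets. Taking expectations in (6) gives $Em_j(R)\ge X_j$ whenever $Eq(R)\le\bar q$.

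**Part (b).** Take $j=N$. Two draws can differ only at pivots. The pivots lie in successive tiers, so they run from best to worst. For $\omega<\omega'$ and every $i$,

$$m_i(S(\omega'))-m_i(S(\omega))=\lfloor X_i+\omega'\rfloor-\lfloor X_i+\omega\rfloor\in\{0,1\}.$$

So the colleges on which the draws differ alternate between them.

**Part (c).** A rotation lottery has at most $N+1$ draws, so $Q$ is easy to evaluate. At step $i$, it is piecewise linear in $\xi$, with breaks only where $X_{i-1}+\xi\equiv X_h$ modulo $1$ for some $h<i$. Thus each step takes polynomially many arithmetic operations.

Each $X_i$ either equals $X_{i-1}$ or solves a binding target equation. That equation is linear in $X_1,\dots,X_i$ on the relevant piece. Its coefficients are differences of values of $\rho$, and the coefficient on $X_i$ is nonzero. So $X$ solves a nonsingular triangular system whose entries have polynomial bit length, and hence has polynomial bit length itself. The same holds for the prices, by (5). $\square$

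### A.3 Both Ratio Conditions Matter: Proof of Theorem 3

We reduce from Subset Sum. Given positive integers $\sigma_1,\dots,\sigma_n$ with total $\Sigma$, it asks whether some subset sums to a given positive integer $B\le\Sigma$. Let $\delta$ be the reciprocal of a sufficiently large fixed polynomial in $\Sigma$. Put $\varepsilon=\delta^3$ and $g_p=1+\delta\sigma_p$. Constants in $O(\cdot)$ below are polynomial in $\Sigma$ and independent of $\delta$.

**Chances.** There are $n$ pairs of colleges. Pair $p$ has a *bold* college $2p-1$ and a *safe* college $2p$. One type is rejected by them with chances $g_p\varepsilon^{2p}$ and $\varepsilon^{2p}$. The other, *flat* type is rejected by each with chance $\kappa_p\varepsilon^{2p}$. We use one of two specifications.

- Let $\kappa_p=g_1\cdots g_p$, so that the flat type is the low one. The ratio of the high type's rejection chance to the low type's runs through $1,\,1/\kappa_1,\,1/\kappa_1,\,1/\kappa_2,\dots$. It is nonincreasing, so (A2) holds.
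- Let $\kappa_p=1-\delta$, so that the flat type is the high one. The ratio of the high type's admission chance to the low type's falls within each pair. It is at least $1+\delta\varepsilon^{2p}$ at college $2p$, and is $1+O(\delta\varepsilon^{2p+2})$ at college $2p+1$. So (A1) holds.

Condition (A0) holds in both.

**Payoffs.** Define

$$W_p=\varepsilon^{-p(p+1)},\qquad K_p=\prod_{i<p}\kappa_i,\qquad h_p=\frac B2-\frac{\sigma_p}4+\frac12\sum_{i>p}\sigma_i,\qquad d_p=\frac{\delta\sigma_p(1+\delta h_p)}{1+K_p}.$$

Payoffs fall with the index, with gaps

$$\Delta_{2p-1}=d_pW_{p-1},\qquad \Delta_{2p}=\varepsilon W_p\ \ (p<n),\qquad \Delta_{2n}=W_n.$$

The problem is regular and has polynomial bit length. By (1), an optimal $n$-portfolio minimizes $L(S)=2\sum_t\Delta_tq_t(S)$.

**One college per pair.** Suppose $|S|=n$ and $S$ does not take one college from each pair. There are two cases.

If $m_{2p}(S)<p$ for some $p$, take the first such $p$. Then $S$ has $p-1$ colleges in the first $p$ pairs, and the $i$-th lies in pair $i$ or earlier. The non-flat type is rejected by all of them with chance at least $1/W_{p-1}$. So $L(S)\ge\varepsilon W_p/W_{p-1}\ge1/\varepsilon$.

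Otherwise, the $i$-th college of $S$ lies in pair $i$ or earlier for all $i$, and strictly earlier for some $i$. The last term of $L$ is then at least $\varepsilon^{-2}$.

**The remaining portfolios.** Now let $S$ take one college per pair, with $\zeta_p=1$ for bold and $\zeta_p=0$ for safe. Put $\Gamma_p=\prod_{i<p}g_i^{\zeta_i}$, $Z_p=\sum_{i<p}\sigma_i\zeta_i$, and $Z=Z_{n+1}$. Then

$$L(S)=\sum_p(1-\zeta_p)\,d_p(K_p+\Gamma_p)+K_{n+1}+\Gamma_{n+1}+O(\varepsilon).$$

This is $O(1)$, so only these portfolios can be optimal. Expanding,

$$\begin{aligned}d_p(K_p+\Gamma_p)&=\delta\sigma_p+\delta^2\sigma_p(h_p+Z_p/2)+O(\delta^3),\\ \Gamma_{n+1}&=1+\delta Z+\delta^2\sum_p\sigma_p\zeta_pZ_p+O(\delta^3).\end{aligned}$$

We also have the identities

$$\sum_p\sigma_p\zeta_pZ_p=\tfrac12\Big(Z^2-\sum_p\sigma_p^2\zeta_p\Big),\qquad \sum_p\sigma_pZ_p=\sum_p\sigma_p\zeta_p\sum_{i>p}\sigma_i.$$

Substituting these and the definition of $h_p$ gives

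$$L(S)=\text{constant}+\tfrac14\delta^2(Z-B)^2+O(\delta^3).$$

By the choice of $\delta$, the error is below $\delta^2/10$. So an optimal portfolio has $Z=B$ exactly when the Subset Sum instance is solvable. $\square$

### A.4 Comparative Statics: Proof of Lemma 3

List the colleges on which $T$ and $S$ differ as $i_1,j_1,\dots,i_k,j_k$, in decreasing order of both payoff and selectivity. Here $i_p\in T$ and $j_p\in S$. A *hybrid* consists of $S\cap T$ and one college from each pair. Since $T$ is optimal, $f(T)\ge f(Z)$ for every hybrid $Z$.

Let $f_\theta$ be the gross payoff of a known type $\theta$, and put

$$H_W(v,\theta)=\prod_{i\in W:\ u_i>v}r_i(\theta).$$

This is the distribution function of her payoff from portfolio $W$. For $i\notin W$,

$$f_\theta(W\cup\{i\})-f_\theta(W)=\alpha_i(\theta)\int_0^{u_i}H_W(v,\theta)\,dv.\tag{10}$$

**Optimism.** We bound upper tail sums, in the spirit of Quah and Strulovici (2009). Let $W$ be a hybrid with pair $p$ removed, and write $i=i_p$ and $j=j_p$. By (10), the gain from adding $i$, divided by the gain from adding $j$, is

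$$\frac{\alpha_i(\theta)}{\alpha_j(\theta)}\left(1+\frac{\int_{u_j}^{u_i}H_W(v,\theta)\,dv}{\int_0^{u_j}H_W(v,\theta)\,dv}\right).\tag{11}$$

Choices in pairs $1,\dots,p-1$ cancel from this ratio. The ratio is also nondecreasing in $\theta$. The first factor is nondecreasing by (A1). For the second, divide both integrands by $H_W(u_j,\theta)$. By (A0), the result is nondecreasing in $\theta$ for $v>u_j$, and nonincreasing for $v<u_j$.

Fix a type $\theta_0$. Build a hybrid $Z$ from pair $k$ up to pair $1$, each time taking the college that $\theta_0$ prefers given the choices below. Transform $S$ into $Z$ in the same order. Every change replaces some $j_p$ by $i_p$, and by (11) weakly benefits all $\theta\ge\theta_0$. Likewise, every change in transforming $T$ into $Z$ weakly benefits all $\theta\le\theta_0$. Therefore

$$\sum_{\theta\ge\theta_0}\mu(\theta)[f_\theta(T)-f_\theta(S)]\ \ge\ \sum_{\theta\ge\theta_0}\mu(\theta)[f_\theta(T)-f_\theta(Z)]\ \ge\ f(T)-f(Z)\ \ge\ 0.$$

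The function $\ell$ is a nonnegative combination of the indicators of $\{\theta\ge\theta_0\}$. So $f'(T)\ge f'(S)$.

**Risk tolerance.** Write $\bar H_W(v)=EH_W(v,\theta)$ and $I(v)=\int_v^\infty(\bar H_S-\bar H_T)$. Then $I(v)$ is the advantage of $T$ over $S$ under payoffs $(u_i-v)^+$. On the finite set of payoffs, $\psi$ is a nonnegative combination of such functions with $v\ge0$. So it suffices to show that $I\ge0$.

Put $v_p=u_{i_p}$ and $v_{k+1}=0$. Clearly $I=0$ from $v_1$ upward. On $(u_{j_p},v_p)$ we have $\bar H_T\le\bar H_S$, because $r_{i_{h+1}}\le r_{j_h}$ for each $h$. On $(v_{p+1},u_{j_p})$ we have $\bar H_T\ge\bar H_S$, because $r_{i_h}\ge r_{j_h}$. So on $[v_{p+1},v_p]$, the function $I$ rises and then falls, and is least at an endpoint.

It remains to check $I(v_{p+1})\ge0$. Let $Z$ be the hybrid that takes $j_1,\dots,j_p,i_{p+1},\dots,i_k$. Then $\bar H_Z=\bar H_S$ above $v_{p+1}$, and $\bar H_Z\le\bar H_T$ below it. Hence

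$$I(v_{p+1})\ \ge\ \int_0^\infty(\bar H_Z-\bar H_T)\ =\ f(T)-f(Z)\ \ge\ 0.\qquad\square$$

## References

ALI, S. N., AND R. I. SHORRER (2025): "Hedging When Applying: Simultaneous Search with Correlation," *American Economic Review*, 115(2), 571–598.

CHADE, H., G. LEWIS, AND L. SMITH (2014): "Student Portfolios and the College Admissions Problem," *Review of Economic Studies*, 81(3), 971–1002.

CHADE, H., AND L. SMITH (2004): "Simultaneous Search," working paper, June version.

CHADE, H., AND L. SMITH (2006): "Simultaneous Search," *Econometrica*, 74(5), 1293–1307.

CHE, Y.-K., J. GRENET, AND Y. HE (2025): "Allocating Students to Schools: Theory, Methods, and Empirical Insights," in *Handbook of the Economics of Matching*, vol. 2. Elsevier. arXiv:2512.20353.

GRÖTSCHEL, M., L. LOVÁSZ, AND A. SCHRIJVER (1988): *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

KAPUR, M., AND S.-P. HONG (2022): "The College Application Problem," arXiv:2205.01869.

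KARLIN, S. (1968): *Total Positivity*, vol. 1. Stanford University Press, Stanford.

LAM, T., AND A. POSTNIKOV (2007): "Alcoved Polytopes, I," *Discrete and Computational Geometry*, 38(3), 453–478.

LOVÁSZ, L. (1983): "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, pp. 235–257. Springer, Berlin.

MADOW, W. G. (1949): "On the Theory of Systematic Sampling, II," *Annals of Mathematical Statistics*, 20(3), 333–354.

MEHTA, A., U. NADAV, A. PSOMAS, AND A. RUBINSTEIN (2020): "Hitting the High Notes: Subset Selection for Maximizing Expected Order Statistics," arXiv:2012.07935.

MUROTA, K. (2003): *Discrete Convex Analysis*. SIAM, Philadelphia.

NEMHAUSER, G., L. WOLSEY, AND M. FISHER (1978): "An Analysis of Approximations for Maximizing Submodular Set Functions, I," *Mathematical Programming*, 14, 265–294.

OLSZEWSKI, W., AND R. VOHRA (2016): "Simultaneous Selection," *Discrete Applied Mathematics*, 200, 161–169.

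QUAH, J., AND B. STRULOVICI (2009): "Comparative Statics, Informativeness, and the Interval Dominance Order," *Econometrica*, 77(6), 1949–1992.

SHORRER, R. I. (2019): "Simultaneous Search: Beyond Independent Successes," working paper, Pennsylvania State University.
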